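\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\def\cY{\mathcal{Y}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\KL{\mathrm{KL}}
\def\TV{\mathrm{TV}}
\def\Rdist{\mathcal{R}_{\mathrm{dist}}}
\def\Rdec{\mathcal{R}_{\mathrm{dec}}}
\def\eps{\varepsilon}
\def\hard{\mathsf{NP}\not\subseteq\mathsf{P/poly}}

\title{One Local Move Is Optimal for Learning\\ NP-Hard Combinatorial Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
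\maketitle

\begin{abstract}
Local search makes it cheap to train a model whose last layer is an NP-hard optimization problem. We determine what is lost by giving up the exact solver, for linear models and Gibbs-distributed labels. We first show that one local move per example, followed by a pessimistic shift of the predicted scores, learns packing, covering and prize-collecting routing layers in polynomial time at any fixed temperature, with no mixing assumption. We then classify all finite Boolean constraint languages. Unless NP has polynomial-size circuits, packing and covering are the \emph{only} NP-hard ones that any efficient method can learn. Finally, we show that one move is also optimal in samples. For multi-dimensional knapsack layers with $d$ items, $p\le d$ parameters and temperature $t$, squared Hellinger error $\eps$ takes $\widetilde O(p/\eps)$ examples with unlimited computation, and $\widetilde\Theta(e^{1/t}pd^2/\eps)$ examples in polynomial time. Both lower bounds allow the learner to output any efficiently computable objective, and give it exact inference for free at test time.
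\end{abstract}

\section{Introduction}

A growing number of decision pipelines predict a vector of scores $\theta$ from the description of an instance, and pass it to a layer
\begin{equation}\label{pb:layer}
\theta\mapsto\argmax_{y\in\cY}\,\langle\theta,y\rangle,\qquad \cY\subseteq\{0,1\}^d.
\end{equation}
Such a pipeline can be fitted to observed solutions with a convex loss, provided that Problem~\eqref{pb:layer}, or a regularized version of it, is solved exactly at each training step \citep{blondel,berthet}.

In routing, packing and scheduling, this is out of reach. \citet{lsmcmc} therefore replace the solver by a few steps of local search started at the label, and show that even one step gives unbiased gradients of a convex loss. In their experiments, models trained with milliseconds of search per example do well when paired with a much stronger solver at test time.

Existing theory does not say when this should work. A local move sees only the neighbors of the label, whereas the test-time solver can exploit an error in the scores anywhere in $\cY$. The convergence theorem of \citet{lsmcmc} concerns a single fixed instance, and uses chains whose length is exponential in the norm of the scores. It leaves open which NP-hard layers can be learned without a solver, and whether longer chains, larger neighborhoods or genetic algorithms could learn more of them, or learn them from less data.

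We answer these questions in the worst case over the distribution of instances. Our contributions are the following:
\begin{itemize}
\item We give a polynomial-time learner that uses one local move per example, for layers in which a selected item can be removed. It needs no mixing or identifiability assumption, and its guarantee holds with any test-time solver (Theorem~\ref{thm:upper}).
\item We classify the finite Boolean constraint languages. A language is efficiently learnable if and only if exact inference is tractable or it is of packing or covering type (Theorem~\ref{thm:class} and Table~\ref{tab:overview}). Thus every NP-hard language that can be learned at all is learned by one local move.
\item For the multi-dimensional knapsack problem, we show that no polynomial-time learner improves on the sample complexity of one move by more than logarithmic factors. The bound is tight simultaneously in the dimension, the number of parameters, the temperature and the accuracy (Theorem~\ref{thm:tight}).
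\item We show that the usual practice of plugging a fitted parameter into the layer fails in the worst case, whichever efficient method fits it (Proposition~\ref{prop:plugin}).
\end{itemize}
The appendix opens with a list of notation and contains all proofs.

\begin{table}[t]
\centering
\caption{What can be learned in polynomial time. A language belongs to the first row that applies. Negative entries assume $\hard$, and the starred entry assumes the \#BIS hypothesis.}
\label{tab:overview}
\small
\begin{tabular}{llccc}
\toprule
Constraints & Examples & Optimization & Decisions & Distribution\\
\midrule
Separable & $y_i=y_j$, $y_i\ne y_j$ & Polynomial & Yes & Yes\\
Implicative & Precedence constraints & Polynomial & Yes & No$^*$\\
Packing or covering & Independent set, vertex cover & NP-hard & One move & One move\\
All others & Set partitioning, Horn, parity & NP-hard & No & No\\
\bottomrule
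\end{tabular}
\end{table}

\section{Background and Related Work}

\subsection{Problem setup}

An instance $x=(\cY,\Phi,b)$ consists of constraints defining a nonempty set $\cY\subseteq\{0,1\}^d$, a rational $d\times p$ feature matrix with rows $\Phi_i$, and rational offsets $b_i$. We normalize them by $\|\Phi_i\|_1+|b_i|\le1$. A parameter $w\in[-1,1]^p$ gives scores $g_w(x)=\Phi w+b\in[-1,1]^d$ and the objective $v_w(y)=\langle g_w(x),y\rangle$. For a rational inverse temperature $\beta=1/t\ge1$, an objective $v$ defines the Gibbs distribution
\[
\pi_v(y)\propto\exp(\beta v(y)),\qquad y\in\cY.
\]
We use the conditional generative model of \citet{lsmcmc}. The examples $(x_k,y_k)_{k=1}^N$ are independent, with $x_k\sim\cD$ and $y_k\sim\pi_{v_0}$, where $v_0=v_{w_0}$ is the true objective of $x_k$. Both $\cD$ and $w_0\in[-1,1]^p$ are unknown and arbitrary.

\paragraph{Learners.} A learner is a randomized algorithm that receives the examples and a fresh instance $x\sim\cD$. It returns a circuit computing a rational objective $\hat v$ on the solutions of $x$. This objective need not be linear, so neural scores and neural energies are allowed. The learner is \emph{efficient} if its running time is polynomial in $\beta$ and in the length of its input. Inference under $\hat v$ is not counted in this time.

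\paragraph{Risks.} Let $y\sim\pi_{v_0}$ be a label for $x$, and let $\hat y$ be the lexicographically first maximizer of $\hat v$. With $h^2(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}$, we define
\[
\Rdist=\EE\,h^2(\pi_{v_0},\pi_{\hat v}),\qquad \Rdec=\EE\,[v_0(y)-v_0(\hat y)].
\]
The first risk asks the layer to reproduce the distribution of the labels. The excess Fenchel-Young risk targeted by \citet{lsmcmc} is $t\,\EE\,\KL(\pi_{v_0}\|\pi_{\hat v})\ge2t\,\Rdist$. The second risk only asks for decisions as good as the labels.

At a fixed temperature, a family of instances is \emph{distribution-learnable} if an efficient learner achieves $\Rdist\le\eps$ for all $\cD$ and $w_0$, with $N$ polynomial in $1/\eps$ and in the maximal length of an instance. It is \emph{decision-learnable} if the same holds for $\Rdec$. The only obstacle is computation, as the following standard bound shows \citep[see, e.g.,][]{zhang}. Its proof is recalled in Appendix~\ref{app:mle}.

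\begin{proposition}[Unlimited computation]\label{prop:mle}
For any family of instances, maximum likelihood over a finite grid of parameters achieves $\Rdist\le(p\log(2\beta dN)+1)/N$.
\end{proposition}

\subsection{Learning with local oracles}

Local losses go back to pseudolikelihood \citep{besag}, which \citet{rlns} identify with one step of regularized large neighborhood search. \citet{kulesza} show by examples that approximate inference can derail training. \citet{sontag} prove that local constraints give consistent learning when the distribution of instances is rich enough.

Quantitative analyses of contrastive divergence and pseudolikelihood often rest on a spectral gap or a related functional inequality \citep{glaser,koehler}. Under hard constraints, \citet{bhattacharya} and \citet{galanis} study the estimation of parameters from one sample on graphs of bounded degree. In our setting the parameter may be invisible to every local move, and the goal is to predict on new instances.

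\subsection{Complexity of inference and learning}

Boolean constraint languages have been classified for optimization with arbitrary weights \citep{jonsson} and for approximate counting \citep{dgj}. The intermediate class for counting is that of \#BIS, the problem of counting independent sets in a bipartite graph. By the \emph{\#BIS hypothesis} we mean that no polynomial-size circuits approximate this count within a factor $2$. It implies $\hard$ \citep{stockmeyer}.

Hardness of inference does not by itself make learning hard. Recovering parameters from marginals is intractable for independent sets \citep{bgs}, but a learner sees whole solutions. \citet{risteski} study learners that must generate samples themselves, whereas ours get inference for free. The closest lower bounds we know are those of \citet{bezakova}, who hide a hard instance in an unobserved phase to prove hardness of identity testing, and of \citet{blanc}, who construct concept classes whose computational-statistical trade-offs follow from NP-hardness. Our bounds concern standard optimization problems, and those of Theorem~\ref{thm:class} hold for every polynomial sample size. The barrier of \citet{abx} does not apply, because our reductions are non-uniform and hardwire labels that are hard to compute.

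\section{Learning with a single local move}

This section gives the positive result. We describe the neighborhoods we need, and then turn one move per example into a prediction that a global solver cannot exploit.

\subsection{Removal neighborhoods}

To cover routing, we allow in this section a finite set $\cY$ of structured solutions. A solution selects the items $u(y)\in\{0,1\}^d$, and has value $v_w(y)=\langle g_w(x),u(y)\rangle+\varphi(y)$ for a known function $\varphi$. Let $\sigma$ be the logistic function.

\begin{definition}[Removable layer]
A family of instances is $\Lambda$-removable, for $\Lambda\ge1$, if each instance has maps $r_i:\cY\to\cY$ with the following properties. If $u_i(y)=0$ then $r_i(y)=y$, and otherwise $u(r_i(y))=u(y)-e_i$. Whenever $u_i(y)=0$, the number
\[
c_i(y)=\log\sum_{y'\ne y:\ r_i(y')=y}e^{\beta(\varphi(y')-\varphi(y))}
\]
is either $-\infty$ or satisfies $\sigma(c_i(y)+\beta)\le\Lambda\,\sigma'(|c_i(y)|+\beta)$. The maps $u,\varphi,r_i,c_i$ are computable in polynomial time.
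\end{definition}

\paragraph{Packing and covering.} Suppose that $\cY\subseteq\{0,1\}^d$ is closed under removing items, as in the multi-dimensional knapsack problem (MKP). Take $u(y)=y$ and $\varphi=0$, and let $r_i$ set $y_i$ to $0$. Then $c_i\in\{0,-\infty\}$ is found by one feasibility check, and $\Lambda=1+e^\beta$. Covering problems are handled by complementing the variables.

\paragraph{Prize-collecting routing.} Consider vehicle routing with capacities, time windows and $m$ requests. The items are the optional requests, and $\varphi$ is minus the routing cost. If waiting is allowed, and costs and travel times obey the triangle inequality, skipping a request preserves feasibility and does not increase the cost. There are at most $2m$ ways to insert it back, so $c_i\le\log(2m)$. The ratio $\sigma(c+\beta)/\sigma'(|c|+\beta)$ equals $1+e^{c+\beta}$ for $c\ge0$, and is at most $2e^{2\beta}$ for $c<0$. We can thus take $\Lambda=2e^{2\beta}+2me^\beta$, however large the routing costs are.

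\subsection{A pessimistic layer}

Algorithm~\ref{alg:main} removes one random item from each label and considers reinserting it. The gradient of the $k$-th term of its loss is $\beta\Phi(x_k)^\top(\EE\,u(y')-u(y_k))$, where $y'$ is the result of one Gibbs sampling step in this neighborhood. It is therefore a one-step loss of the kind studied by \citet{lsmcmc,rlns}.

The algorithm then lowers each score by a confidence width. A solution far from the labels can only be undervalued, so the solver has no error to exploit. The labels lose little value, because every item that occurs in a label can be removed, and this move is informative about its score.

\begin{algorithm}[t]
\caption{One local move with pessimistic scores}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} $(x_k,y_k)_{k=1}^N$ and a test instance $x$. Set $L=10\log(2\beta pdN)$ and $\xi=1/(2L^2\sqrt p)$.
\FOR{$k=1,\dots,N$}
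\STATE Draw $i_k$ uniformly in $[d]$. Set $z_k=u_{i_k}(y_k)$, $\ c_k=c_{i_k}(r_{i_k}(y_k))$ and $\psi_k=\beta\Phi_{i_k}(x_k)$.
\STATE Set $\omega_k=\sigma'(|c_k|+\beta)$, with $\omega_k=0$ if $c_k=-\infty$, and $a_k(w)=c_k+\beta g_w(x_k)_{i_k}$.
\ENDFOR
\STATE Set $S=\{k:\omega_k>0\}$, and maintain $V=I/p+\sum_{k\in S}\omega_k\psi_k\psi_k^\top$.
\STATE While some $k\in S$ has $\|\psi_k\|_{V^{-1}}>\xi$, delete it from $S$.
\STATE Set $\hat w=\argmin_{w\in\RR^p}\sum_{k\in S}\big[\log(1+e^{a_k(w)})-z_ka_k(w)\big]+\|w\|_2^2/(2p)$.
\STATE Set $\hat\theta_i=g_{\hat w}(x)_i-L\|\Phi_i(x)\|_{V^{-1}}$, clipped to $[-1,1]$.
\STATE \textbf{Output:} $\hat v(y)=\langle\hat\theta,u(y)\rangle+\varphi(y)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[One move suffices]\label{thm:upper}
There is an absolute constant $C$ such that, for every $\Lambda$-removable family and all $\cD$ and $w_0$, Algorithm~\ref{alg:main} satisfies
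\[
\EE\,\KL(\pi_{v_0}\|\pi_{\hat v})\le\eps_N:=C\,\frac{\beta\Lambda\,pd(d+p)L^5}{N}.
\]
Moreover, if $\tilde y\in\cY$ is the output of any solver and $y$ is a label for $x$, then
\[
\EE[v_0(y)-v_0(\tilde y)]\le\EE[\hat v(y)-\hat v(\tilde y)]+t\big(2\eps_N+\sqrt{2\eps_N}\big).
\]
\end{theorem}

See Appendix~\ref{app:upper} for the proof. The first term on the right is at most the solver's own optimality gap. Apart from the $N$ moves, the algorithm only uses linear algebra and one strongly convex minimization. It is therefore efficient, with real arithmetic carried out to polynomially many bits as usual.

We borrow the principle of pessimism from offline reinforcement learning \citep{jin}, and the deletion rule from outlier removal \citep{dunagan}. The confidence bound in the proof is of the type established for logistic regression by \citet{jun}.

\section{Limits of efficient learning}

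We now turn to lower bounds. We present one construction, and derive from it both the classification and the optimality of Theorem~\ref{thm:upper}.

\subsection{Hidden ties}

An instance offers a choice between two subproblems $G_+$ and $G_-$, each of which has a high or a low value. The unknown parameter is a small bonus for one side, and only matters when the two are tied. A label shows a solution of the winner and nothing about the loser. We arrange that each side wins half of the time, the favored side by ties and the other side outright. To find the favored side, a learner must recognize ties, and this requires evaluating the losers.

\paragraph{High and low graphs.} We use two pairs $(\cA,\cB)$ of sets of $n$-vertex graphs, indexed by an integer $j$. Let $Z(G)$ be the number of independent sets of $G$.
\begin{itemize}
\item In the \emph{weighted pair}, vertices have integer weights in $[1,9n^2]$. A graph is in $\cA$ if its heaviest independent set is unique and has weight $j$. It is in $\cB$ if all its independent sets have weight at most $j-1$.
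\item In the \emph{bipartite pair}, graphs are bipartite. A graph is in $\cA$ if $j-1<4n\log_2Z(G)\le j$, and in $\cB$ if $4n\log_2Z(G)\le j-4n$.
\end{itemize}
Two distributions are \emph{$T$-indistinguishable} if the acceptance probabilities of every circuit of size at most $T$ differ by at most $1/T$ between them.

\begin{lemma}\label{lem:hard}
Assume $\hard$. For every $q$ and infinitely many $n$, there are $j$ and $n^q$-indistinguishable distributions $\alpha$ on $\cA$ and $\alpha'$ on $\cB$, for the weighted pair. Under the \#BIS hypothesis, the same holds for the bipartite pair.
\end{lemma}

The proof, in Appendix~\ref{app:hard}, is the classical minimax argument \citep[see][]{impagliazzo}.

\paragraph{Gadgets.} Let $s,w\in\{\pm1\}$. We call $(G_+,G_-)$ \emph{$(s,w)$-admissible} if $G_s\in\cA$ and either $s=w$ and $G_{-s}\in\cA$, or $s\ne w$ and $G_{-s}\in\cB$. A pair in $\cA\times\cA$ is a \emph{tie}.

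\begin{definition}[Tie gadget]
A tie gadget with error $\tau$ and leak $\gamma$ is a circuit mapping $(G_+,G_-)$ to an instance with one parameter, together with a circuit $\mathsf{lab}$ and distributions $\nu_{G,s,w}$ on strings, such that:
\begin{enumerate}
\item[(i)] For each $(s,w)$-admissible pair, the distribution $\pi_w$ of the label under parameter $w$ is within total variation $\tau$ of that of $\mathsf{lab}(G_+,G_-,s,\zeta)$, where $\zeta\sim\nu_{G_s,s,w}$.
\item[(ii)] For all $G\in\cA$ and $s$, we have $h^2(\nu_{G,s,+},\nu_{G,s,-})\le\gamma$.
\item[(iii)] On ties, $\TV(\pi_+,\pi_-)\ge1-2\tau$.
\end{enumerate}
It is \emph{sharp} if, for each $(s,w)$-admissible pair, one solution $y^*_w$ beats all others by at least $1$ under $v_w$, the expected value of the label is within $\tau$ of that of $y^*_w$, and $y^*_+\ne y^*_-$ on ties.
\end{definition}

The distributions $\nu$ need not be efficiently samplable. From now on, $\eps_0=10^{-5}$.

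\begin{proposition}[Ties cannot be learned]\label{prop:ties}
Suppose that $N$, $p$, the circuit sizes of a tie gadget and the running time of a learner are bounded by a fixed polynomial in $n$. There is $q$ such that the following holds for large $n$. If $\alpha$ on $\cA$ and $\alpha'$ on $\cB$ are $n^q$-indistinguishable and
\[
0<\eps\le\eps_0,\qquad N\tau\le\eps_0,\qquad N\gamma\eps/p\le\eps_0/8,
\]
then $\Rdist>\eps$ for some $w_0\in\{\pm1\}^p$ and some $\cD$. The support of $\cD$ consists of gadget instances, padded with zero features, and one unconstrained instance. If the gadget is sharp and $\eps=\eps_0$, the same holds for $\Rdec$.
\end{proposition}

See Appendix~\ref{app:ties} for the proof. The reduction only evaluates $\hat v$ at two hardwired solutions, which is why the form of $\hat v$ does not matter.

\subsection{Classification of Boolean layers}

Let $\Gamma$ be a finite set of nonempty Boolean relations. A \emph{$\Gamma$-formula} is a conjunction of relations of $\Gamma$ applied to tuples of variables, and of \emph{pins} $y_i=0$ or $y_i=1$. We identify $\Gamma$ with the family of instances whose constraints form a $\Gamma$-formula.

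We call $\Gamma$ \emph{separable} if each of its relations is a conjunction of pins, equalities and disequalities. It is \emph{implicative} if each is a conjunction of pins and implications $y_i\le y_j$. It is \emph{packing} if each relation is closed under changing a $1$ to a $0$ in any coordinate that is not constant on that relation. \emph{Covering} is the dual notion. A language is \emph{monotone} if it is packing or covering.

\begin{theorem}[Classification]\label{thm:class}
Fix $\Gamma$ and $\beta$, and assume $\hard$.
\begin{enumerate}
\item[(a)] If $\Gamma$ is monotone or separable, it is decision-learnable and distribution-learnable.
\item[(b)] If $\Gamma$ is implicative and not separable, it is decision-learnable. Under the \#BIS hypothesis, it is not distribution-learnable.
\item[(c)] In all other cases, it is neither decision-learnable nor distribution-learnable.
\end{enumerate}
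The positive statements are unconditional. The negative ones hold already for $p=1$ and error $\eps_0$.
\end{theorem}

The proof is given in Appendix~\ref{app:class}. Optimization is polynomial for separable and implicative languages. Hence \emph{an NP-hard language is learnable, in either sense, if and only if it is monotone}, and then Algorithm~\ref{alg:main} learns it.

The dividing line is the ability to copy a variable. A language that is not monotone can force many variables to agree. A bonus spread over these variables then has a large effect on the solution, and produces no small fluctuation from which it could be estimated.

\subsection{Optimal sample complexity}

Packing constraints cannot copy a variable, but they can come close. A block of items with positive scores is filled almost to capacity, and its score shows only in the number of empty slots. This number has variance $O(e^{-\beta})$, while a change of about $1/d$ in the scores decides a tie. The resulting leak matches Theorem~\ref{thm:upper}.

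\begin{theorem}[One move is optimal]\label{thm:tight}
Consider MKP instances with $d$ items. Let $p\le d$, $\beta\ge1$ and $\eps\le\eps_0$ depend on $d$, with $e^\beta$, $1/\eps$ and the encoding length of $\beta$ polynomially bounded. Set
\[
N^\star=e^\beta pd^2/\eps.
\]
There are absolute constants $c,C>0$ such that:
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:main} achieves $\Rdist\le\eps$ with $\lceil CN^\star\log^6N^\star\rceil$ examples.
\item[(b)] If $\hard$, no efficient learner achieves $\Rdist\le\eps$ for all large $d$, all $\cD$ and all $w_0$ with at most $cN^\star/\log^2N^\star$ examples. This holds even for $O(d^2)$ constraints with weights in $\{0,1\}$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:tight} for the proof. Compared with Proposition~\ref{prop:mle}, training in polynomial time multiplies the number of examples by $e^{1/t}d^2$, up to logarithms. In the worst case, no polynomial amount of further search reduces this factor.

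\subsection{Necessity of correcting the scores}

One may hope to drop the confidence width from Algorithm~\ref{alg:main} by fitting $w$ more carefully. The next result, proved in Appendix~\ref{app:plugin}, rules this out.

\begin{proposition}[Plug-in prediction fails]\label{prop:plugin}
Fix $\beta$ and assume $\hard$. Consider independent set layers with $p=1$. No efficient learner that computes $\hat w\in\RR$ from polynomially many examples alone, and then predicts $v_{\hat w}$, achieves $\Rdist\le1/5$ for all $\cD$ and $w_0$.
\end{proposition}

\section{Conclusion, limitations and future work}

For Boolean constraint languages, an NP-hard layer can be learned without a solver exactly when its constraints are of packing or covering type. One local move per example is then enough, provided that the predicted scores are pessimistic. For knapsack layers, this method is also optimal in samples among all efficient learners.

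\paragraph{Limitations.} The upper bound assumes a linear model and Gibbs-distributed labels. The lower bounds are worst-case over instance distributions, which need not be efficiently samplable. They are compatible with longer chains helping on a given application. Theorem~\ref{thm:tight} concerns $\Rdist$, and we do not determine the optimal rate for $\Rdec$.

\paragraph{Future work.} It remains to classify languages over larger domains, where copyable and removable variables can coexist, and to construct pessimistic scores for nonlinear models.

\appendix

\section*{Notation}

\begin{tabular}{ll}
\toprule
Notation & Description\\
\midrule
$d,\ p,\ N,\ n$ & Numbers of variables, parameters, examples, and vertices of a hard graph.\\
$e_i$, $\ \|a\|_M$ & The $i$-th basis vector, and the norm $(a^\top Ma)^{1/2}$.\\
$\sigma$ & The function $a\mapsto1/(1+e^{-a})$.\\
$h^2,\ \TV,\ \KL$ & Squared Hellinger distance, total variation, relative entropy.\\
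$Z(G)$ & Number of independent sets of $G$.\\
\bottomrule
\end{tabular}

\medskip\noindent
We use the standard inequalities $2h^2\le\KL$, $\TV\le\sqrt{2h^2}$ and $1-h^2\le\sqrt{1-\TV^2}$, and the subadditivity of $h^2$ over products. Instances are padded to a common dimension with variables forced to $0$.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:mle}}\label{app:mle}

\begin{proof}
Let $W$ be a grid of at most $(2\beta dN)^p$ points that covers $[-1,1]^p$ to within $1/(\beta dN)$ in the sup norm. Let $\ell(w)$ be the log-likelihood ratio of $w$ to $w_0$ on the sample, and let $r(w)=\EE_xh^2(\pi_{v_0},\pi_{v_w})$. The log-likelihood of one example is $\beta d$-Lipschitz, so the maximizer $\hat w\in W$ has $\ell(\hat w)\ge-1$. For each $w$, we have $\EE e^{\ell(w)/2}=(1-r(w))^N\le e^{-Nr(w)}$. Jensen's inequality gives $\EE\max_{w\in W}\{\ell(w)/2+Nr(w)\}\le\log|W|$. Hence $N\,\EE r(\hat w)\le\log|W|+1/2$.
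\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
\textbf{Confidence bounds.} Condition on $x$ and on $(x_k,i_k,r_{i_k}(y_k))_{k\le N}$. This fixes $S$ and $V$, and makes the $z_k$ independent Bernoulli variables with means $\sigma(a_k(w_0))$. Let $F$ be the function minimized by $\hat w$, and put $\lambda_k=\sigma'(a_k(w_0))$. Since $|a_k(w_0)|\le|c_k|+\beta$, we have $\lambda_k\ge\omega_k$. Therefore
\[
H:=\nabla^2F(w_0)=I/p+\sum_{k\in S}\lambda_k\psi_k\psi_k^\top\succeq V,\qquad \|\psi_k\|_{H^{-1}}\le\xi\quad(k\in S).
\]
Let
\[
\Delta_1=-H^{-1}\nabla F(w_0)=H^{-1}\Big(\sum_{k\in S}\big(z_k-\sigma(a_k(w_0))\big)\psi_k-w_0/p\Big).
\]
For a fixed vector $\psi$, the random part of $\langle\psi,\Delta_1\rangle$ has variance at most $\|\psi\|_{H^{-1}}^2$, and its summands are bounded by $\|\psi\|_{H^{-1}}$. Also $\|w_0/p\|_{H^{-1}}\le1$. Bernstein's inequality, with $\ell=\log(2N(N+p+d))$, gives
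\[
|\langle\psi,\Delta_1\rangle|\le(\sqrt{2\ell}+2\ell/3+1)\|\psi\|_{H^{-1}}\le(L-1)\|\psi\|_{H^{-1}}
\]
with probability at least $1-2e^{-\ell}$. Let $\mathcal E$ be the event that this holds for all $\psi_k$ with $k\in S$, all rows $\Phi_i(x)$, and all columns of $H^{1/2}$. Then $\PP(\mathcal E)\ge1-1/N$.

Assume $\mathcal E$, and let $\Delta=\Delta_1+e$ with $\|e\|_H=1$. Then $|\langle\psi_k,\Delta\rangle|\le L\xi\le1$ for $k\in S$, and $\|\Delta\|_H\le L\sqrt p$. Since $|\sigma''|\le\sigma'$, we have $|\sigma(a+s)-\sigma(a)-\sigma'(a)s|\le\sigma'(a)s^2$ for $|s|\le1$. Hence
\[
\nabla F(w_0+\Delta)=He+\sum_{k\in S}\rho_k\psi_k,\qquad|\rho_k|\le\lambda_k\langle\psi_k,\Delta\rangle^2.
\]
By the Cauchy-Schwarz inequality,
\[
\Big|\sum_{k\in S}\rho_k\langle\psi_k,e\rangle\Big|\le L\xi\sum_{k\in S}\lambda_k|\langle\psi_k,\Delta\rangle\langle\psi_k,e\rangle|\le L\xi\|\Delta\|_H\le\tfrac12 .
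\]
So $\langle\nabla F(w_0+\Delta_1+e),e\rangle>0$ whenever $\|e\|_H=1$, and convexity forces $\|\hat w-w_0-\Delta_1\|_H<1$. It follows that $|\langle\Phi_i(x),\hat w-w_0\rangle|\le L\|\Phi_i(x)\|_{V^{-1}}$. With $\delta=\beta(g_{w_0}(x)-\hat\theta)$, we obtain on $\mathcal E$
\begin{equation}\label{eq:pess}
0\le\delta_i\le\min\big\{2\beta,\ 2L\|\beta\Phi_i(x)\|_{V^{-1}}\big\}.
\end{equation}

\textbf{From items to solutions.} Let $D=\langle\delta,u(y)\rangle$ for $y\sim\pi_{v_0}$, and let $\chi(s)=s-1+e^{-s}$. Then
\[
\KL(\pi_{v_0}\|\pi_{\hat v})=\EE_yD+\log\EE_ye^{-D}\le\EE_y\chi(D).
\]
For $s,s'\ge0$ we have $\chi(s+s')\le s^2/2+s'$. On $\mathcal E$, split $D$ between the items with $d\delta_i^2\le1$ and the others. Applying Cauchy-Schwarz to the first part and \eqref{eq:pess} to the second gives
\[
\chi(D)\le2\beta\sum_iu_i(y)\min\{1,d\delta_i^2\}\le2\beta\sum_iu_i(y)f(\beta\Phi_i(x)),
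\]
where $f(\psi)=\min\{1,4dL^2\|\psi\|_{V^{-1}}^2\}$. The function $f$ depends only on the training run. Let $(z,\psi,\omega)$ be an independent copy of $(z_1,\psi_1,\omega_1)$. Removability gives $\EE[z\mid\psi,\omega]\le\Lambda\omega$. Therefore
\begin{equation}\label{eq:chi}
\EE[\mathbf 1_{\mathcal E}\chi(D)]\le2\beta d\,\EE[zf(\psi)]\le2\beta d\Lambda\,\EE[\omega f(\psi)].
\end{equation}

\textbf{Average width on the sample.} We have $\sum_{k\in S}\omega_k\|\psi_k\|_{V^{-1}}^2\le p$. Deleting $k$ multiplies the current $\det V$ by $1-\omega_k\|\psi_k\|_{V^{-1}}^2\le e^{-\omega_k\xi^2}$. Since $\|\psi_k\|_2\le\beta$, the determinant of $pV$ is initially at most $(1+\beta^2N)^p\le e^{pL}$, and it is always at least $1$. So the deleted examples have total weight at most $pL/\xi^2$, and
\begin{equation}\label{eq:emp}
\sum_{k\le N}\omega_kf(\psi_k)\le4dpL^2+4p^2L^5.
\end{equation}

\textbf{Average width on a fresh example.} Write $f(\psi)=\min\{1,\|A\psi\|_2^2\}$, where $A=2L\sqrt d\,V^{-1/2}$ has entries bounded by $2L\sqrt{dp}$. Rounding these entries to multiples of $1/(2\beta pN)$ changes $f$ by at most $1/N$ on $\{\|\psi\|_2\le\beta\}$. The rounded function lies in a deterministic class $\mathcal F$ with $\log|\mathcal F|=O(p^2L)$. A variable $X\in[0,1]$ satisfies $\EE e^{-X}\le e^{-\EE X/2}$. By Jensen's inequality,
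\[
\EE\max_{f'\in\mathcal F}\Big\{\frac N2\,\EE[\omega f'(\psi)]-\sum_{k\le N}\omega_kf'(\psi_k)\Big\}\le\log|\mathcal F|.
\]
With \eqref{eq:emp}, this gives $\EE[\omega f(\psi)]=O(p(d+p)L^5/N)$. By \eqref{eq:chi}, we get $\EE[\mathbf 1_{\mathcal E}\chi(D)]\le\eps_N/2$ for $C$ large enough. Outside $\mathcal E$, the relative entropy is at most $\|\delta\|_1\le2\beta d$. This proves the first claim.

\textbf{Decisions.} We have the identity
\[
v_0(y)-v_0(\tilde y)=\hat v(y)-\hat v(\tilde y)+t\langle\delta,u(y)-u(\tilde y)\rangle.
\]
The last term is at most $tD$ on $\mathcal E$, and at most $2d$ always. For $s\ge0$, comparing derivatives shows that $(1-e^{-s})^2\le2\chi(s)$, so $s\le\chi(s)+\sqrt{2\chi(s)}$. The expectation of the last term is thus at most $t(\eps_N+\sqrt{2\eps_N})+2d/N$. Since $2d/N\le t\eps_N$, the second claim follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}\label{app:hard}

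\begin{proof}
Suppose that the conclusion fails for some $q$, all large $n$ and all $j$. Consider the game in which one player picks $(G,G')\in\cA\times\cB$, and the other picks a circuit $T$ of size at most $n^q+1$ and gains $T(G)-T(G')$. Against any mixed strategy of the first player, some circuit gains more than $n^{-q}$. By the minimax theorem, some random circuit satisfies $\EE T(G)-\EE T(G')\ge n^{-q}$ for all $(G,G')$.

Graphs have encodings of polynomial length. By Hoeffding's inequality and a union bound, the average of polynomially many sampled circuits is within $n^{-q}/3$ of $\EE T$ on every graph. Thresholding gives a polynomial-size circuit $T_j$ that accepts $\cA$ and rejects $\cB$. If either set is empty, a constant circuit does so. Let $\hat\jmath(G)$ be the largest $j\le9n^3$ such that $T_j$ accepts $G$.

For the bipartite pair, $\log_2Z(G)\le\hat\jmath(G)/(4n)<\log_2Z(G)+1$. This contradicts the \#BIS hypothesis.

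For the weighted pair, $\hat\jmath(G)$ is the optimal weight whenever the optimum is unique. Given an unweighted graph, give each vertex the weight $5n^2$ plus an independent uniform element of $[4n]$. The random parts sum to at most $4n^2$, so every heaviest independent set has maximum size. By the isolation lemma \citep{mvv}, the heaviest one is unique with probability at least $3/4$. In that case $\lfloor\hat\jmath/(5n^2)\rfloor$ is the independence number. Amplifying and fixing the randomness gives $\mathsf{NP}\subseteq\mathsf{P/poly}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ties}}\label{app:ties}

\begin{proof}
Let $\rho=\eps/\eps_0$. For $w_0\in\{\pm1\}^p$, define $\cD_{w_0}$ as follows. With probability $1-\rho$, return an unconstrained instance with $\Phi=0$ and $b=0$. Otherwise, draw $i\in[p]$ and $s\in\{\pm1\}$ uniformly, and draw $G_s\sim\alpha$. Independently, draw $G_{-s}$ from $\alpha$ if $s=w_{0,i}$, and from $\alpha'$ if not. Return the gadget instance, with its features in column $i$ and zeros in the other columns.

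Consider the following game. Draw $w_0$ uniformly, and draw $N$ labeled examples from $\cD_{w_0}$. Independently, draw a uniform index $I$ and a tie from $\alpha\otimes\alpha$, and form the corresponding test instance. A circuit must guess $w=w_{0,I}$. It sees the examples, $I$, the test instance, and side information generated from the test instance alone.

\textbf{No circuit of a fixed polynomial size wins with probability $0.8$.} First, replace the label of each gadget example by $\mathsf{lab}(G_+,G_-,s,\zeta)$, with $\zeta\sim\nu_{G_s,s,w_{0,i}}$. By (i), the winning probability changes by at most $N\tau$.

Next, go through the examples one at a time, and draw $G_{-s}$ from $\alpha$ wherever it was drawn from $\alpha'$. The string $\zeta$ is drawn independently of $G_{-s}$. Once we fix all other random choices, including $\zeta$ and the side information, the outcome of the game is computed from $G_{-s}$ by a circuit of polynomial size. This polynomial does not depend on $q$. For $q$ large enough, all these replacements change the winning probability by at most $Nn^{-q}\le0.01$.

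In the resulting game, the tuples $(i,s,G_+,G_-)$ are independent of $w_0$. Fix $I$ and the other coordinates of $w_0$. By (ii), the distributions of one example under $w=+1$ and $w=-1$ satisfy $h^2\le\rho\gamma/p$. For the whole sample $h^2\le N\rho\gamma/p\le1/8$, so $\TV\le1/2$, and any guess is right with probability at most $3/4$. The original winning probability is thus at most $0.76+\eps_0$.

\textbf{A small distribution risk wins the game.} Suppose that $\Rdist\le\eps$ for every $\cD_{w_0}$. Run the learner on the examples and the test instance, stopping it at its time bound so that it is a circuit on all inputs. Write $\hat\pi=\pi_{\hat v}$. The test instance has the distribution $\cD_{w_0}$ conditioned on an event of probability $\rho/2$. Hence $h_w^2:=h^2(\pi_w,\hat\pi)$ has expectation at most $2\eps_0$.

As side information, take independent solutions $y_\pm\sim\pi_\pm$, and the numbers $\log\pi_\pm(y_\pm)$ to within $1/4$. Let $R_\pm=\hat\pi(y_\pm)/\pi_\pm(y_\pm)$. The normalizing constant of $\hat\pi$ cancels in
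\[
\log(R_+/R_-)=\beta\hat v(y_+)-\beta\hat v(y_-)-\log\pi_+(y_+)+\log\pi_-(y_-).
\]
A circuit can therefore compute this number to within $1/2$, and it guesses the sign of the result. The guess is right if $R_w>1/4$ and $R_{-w}<1/16$. Given $\hat v$ and the test instance, Cauchy-Schwarz and (iii) give
\[
\EE(1-\sqrt{R_w})^2=2h_w^2,\qquad
\EE\sqrt{R_{-w}}=\sum_y\sqrt{\hat\pi(y)\pi_{-w}(y)}\le2\sqrt\tau+\sqrt{2h_w^2}.
\]
By the inequalities of Markov and Jensen, the guess is wrong with probability at most $16\eps_0+8\sqrt\tau+8\sqrt{\eps_0}<0.1$. This is a contradiction.

\textbf{A small decision risk wins the game.} Now let the gadget be sharp and $\rho=1$. On every instance, $\EE_yv_0(y)-v_0(\hat y)\ge\mathbf 1\{\hat y\text{ is not optimal}\}-\tau$. If $\Rdec\le\eps_0$, then $\hat y=y^*_w$ on the test tie with probability at least $1-4\eps_0$. Take $y^*_+$ and $y^*_-$ as side information. Guess the sign of the one with the larger value of $\hat v$, breaking equality lexicographically. The guess is right whenever $\hat y=y^*_w$, which is again a contradiction.
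\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}\label{app:class}

We use one consequence of Post's classification \citep{post,ckz}. If $\Gamma$ is neither separable nor implicative, then one of
\[
\mathrm{NAND}(z,z'),\qquad \mathrm{OR}(z,z'),\qquad z\oplus z'=z''
\]
is a projection of the solution set of a $\Gamma$-formula. Indeed, among the co-clones containing both pins, $\mathrm{IR}_2$ and $\mathrm{ID}_1$ are separable, $\mathrm{IM}_2$ is implicative, and each of the others contains one of these relations. Equality atoms in a definition can be removed by identifying variables.

We also need the following form of a lemma of \citet{dgjr}.

\begin{lemma}[Copying]\label{lem:copy}
If $\Gamma$ is not monotone, some $\Gamma$-formula has exactly two solutions, and two distinct variables that take the values $(0,0)$ in one and $(1,1)$ in the other.
\end{lemma}

\begin{proof}
Since $\Gamma$ is not packing, there are $R\in\Gamma$, a coordinate $i$, and $a,a'\in R$ with $a_i=1$, $a-e_i\notin R$ and $a'_i=0$. Choose such $a,a'$ at minimal Hamming distance, which is at least $2$. Pin the coordinates on which they agree. By minimality, the only remaining tuple with $i$-th coordinate $0$ is $a'$. Also by minimality, a remaining tuple $c\ne a$ with $c_i=1$ has $c-e_i\in R$, so $c=a'+e_i$. The remaining tuples are thus $a$, $a'$, and possibly $a'+e_i$.

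If there are two tuples, they differ in at least two coordinates, and give an equality or a disequality. If there are three and the distance is at least $3$, pinning coordinate $i$ to $1$ leads to the previous case. Otherwise we have an implication or $\mathrm{OR}$. Dually, since $\Gamma$ is not covering, we obtain an equality, a disequality, an implication or $\mathrm{NAND}$.

Two opposite implications give an equality. The conjunction of $\mathrm{OR}$ and $\mathrm{NAND}$ is a disequality, and two disequalities in series give an equality. In each case, all other variables are determined.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
\textbf{Positive statements.} Let $\Gamma$ be packing. Call a variable forced if it is pinned to $1$, or occurs in a coordinate where a relation is constantly $1$. Any other variable can be set to $0$ in any solution. Put $u_i=0$ for forced variables and $u_i=y_i$ otherwise, which changes the objective by a constant. The family is $(1+e^\beta)$-removable, and Theorem~\ref{thm:upper} bounds both risks. Covering is dual.

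For the other cases, recall that online gradient descent on $[-1,1]^p$ has regret $O(K\sqrt{pN})$ for $K$-Lipschitz convex losses \citep{zinkevich}. If $\Gamma$ is separable, $\cY$ is a product of components with at most two states. The negative log-likelihood is then computable, convex and $\beta d$-Lipschitz. A uniformly chosen iterate has expected relative entropy $O(\beta d\sqrt{p/N})$.

If $\Gamma$ is separable or implicative, the lexicographically first maximizer $\hat y_k$ of $v_{w_k}$ on $x_k$ is computable, componentwise or by minimum cuts \citep{picard}. Following \citet{barmann}, generate the iterates $w_k$ with the losses $w\mapsto\langle w,\Phi(x_k)^\top(\hat y_k-y_k)\rangle$. Optimality of $\hat y_k$ gives
\[
v_0(y_k)-v_0(\hat y_k)\le\langle w_k-w_0,\Phi(x_k)^\top(\hat y_k-y_k)\rangle.
\]
A uniformly chosen iterate therefore has $\Rdec\le O(d\sqrt{p/N})$.

For the negative statements, Lemma~\ref{lem:hard} and Proposition~\ref{prop:ties} reduce the task to building polynomial-size tie gadgets with no leak and exponentially small error. In case (c), the gadget must be sharp.

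\textbf{Case (b): defining an implication.} Some $R\in\Gamma$ is not separable. On its non-constant coordinates, its tuples are the indicators of the up-sets of a preorder that is not an equivalence relation. Choose classes $K<K'$ with no class strictly between them. Pin to $1$ the classes strictly above $K$ other than $K'$, and pin to $0$ all remaining classes other than $K$ and $K'$. Exactly three tuples remain, and they express $y_K\le y_{K'}$. We can thus impose implications, and hence equalities, with all auxiliary variables determined.

\textbf{Case (b): the gadget.} Use the bipartite pair. Let $F_s$ consist of $4n$ disjoint copies of $G_s$. Complementing the variables on one side of the bipartition turns its independent sets into the solutions of a system of implications. Both constant assignments solve this system. Add a variable $a$, with $y\le a$ for each variable $y$ of $F_+$, and $a\le y$ for each variable $y$ of $F_-$. There are $Z(F_+)$ solutions with $a=1$, which form side $+$, and $Z(F_-)$ solutions with $a=0$, which form side $-$. Give the score $w/\beta$ to $a$ and to $n-1$ copies of it, and the score $0$ to all other variables.

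For an $(s,w)$-admissible pair, the ratio of the mass of side $-s$ to that of side $s$ is at most $2e^{-n}$ if $s=w$. It is at most $2^{1-4n}e^n\le2e^{-n}$ if $s\ne w$. Conditionally on side $s$, the label is determined by a uniform independent set of $F_s$, which we take as $\zeta$. This is a tie gadget with $\tau=2e^{-n}$ and $\gamma=0$.

\textbf{Case (c): simulating an edge.} Complementing all variables preserves the learning problem. We may therefore assume that a fixed $\Gamma$-formula $\Psi$ projects onto $\mathrm{NAND}(z,z')$ or onto $z\oplus z'=z''$. We equip $\Psi$ with an integer affine objective with two properties. Each of the patterns $(z,z')=(0,0),(0,1),(1,0)$ has a unique best extension, of value $0$. Every extension of $(1,1)$ has negative value.

To obtain it, give the variables other than $z,z'$ the weights $1,2,4,\dots$, so that best extensions are unique. Subtract the integer affine function of $(z,z')$ that agrees with the three best values. In the parity case, also add a large multiple of $z''-z-z'=-2zz'$.

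\textbf{Case (c): the gadget.} Use the weighted pair. Side $s$ is the graph $G_s$ with its weights multiplied by $4$, together with an isolated vertex of weight $2+sw$. Join each vertex of side $+$ to each vertex of side $-$. For an $(s,w)$-admissible pair, the optimal weights of sides $s$ and $-s$ are $4j+3$ and $4j+1$ if $s=w$. They are $4j+1$ and at most $4j-1$ if $s\ne w$. So the heaviest independent set is unique. It consists of the optimum $\zeta$ of $G_s$ and the added vertex of side $s$.

Use one variable per vertex, with its weight as coefficient. On each edge place a copy of $\Psi$ with fresh auxiliary variables, and multiply its objective by a fixed integer exceeding the total vertex weight. A solution that selects both ends of an edge then has negative value. The optimum is therefore unique, and is computed from $(G_+,G_-,s,\zeta)$ by looking up the best extension on each edge.

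After dropping constants, we have $d_0$ variables with coefficients $b_i+\Phi_iw$, where $b_i,\Phi_i$ are integers, $|b_i|+|\Phi_i|\le M$, and $d_0,M$ are polynomial in $n$. Let $Q=2(d_0+n)$. Use Lemma~\ref{lem:copy} to attach $QM-1$ copies to each variable. Give the variable and each copy the score $(b_i+\Phi_iw)/M$, and give the other new variables the score $0$. The instance is normalized and still has at most $2^{d_0}$ solutions. Its optimum beats all other solutions by at least $Q$.

Since $\beta\ge1$, the probability that the label is not optimal and its expected shortfall are both at most $2^{d_0}Qe^{-Q}\le2^{-n}$. The string $\zeta$ depends only on $G_s$, and on ties the two optima lie on different sides. This is a sharp tie gadget with $\tau=2^{-n}$ and $\gamma=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:upper}, since $\Lambda=1+e^\beta$, $p\le d$ and $\beta\le\log N^\star$. For (b), use the weighted pair with $n$ large, and let $1\le N\le cN^\star/\log^2N^\star$. Set
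\[
d=n^5,\qquad\kappa=\lfloor d/5\rfloor,\qquad B=\lceil\log(2N/\eps_0)\rceil,\qquad\eta=B/(\beta\kappa).
\]
Then $N$ is polynomial in $n$, and $B=O(\log N^\star)=O(\log n)$.

\textbf{Removing the weights.} Given $G$, replace each vertex $v$, of weight $m_v$, by $9nm_v$ pairwise non-adjacent twins. Call the result $F(G)$. We have $Z(F(G))=\sum_J\prod_{v\in J}(2^{9nm_v}-1)$, where $J$ ranges over the at most $2^n$ independent sets of $G$. The subsets of an independent set of weight $j$ contribute exactly $2^{9nj}$. Hence
\begin{equation}\label{eq:blow}
2^{9nj}\le Z(F(G))\le2^{9nj+1}\quad(G\in\cA),\qquad Z(F(G))\le2^{9nj-8n}\quad(G\in\cB).
\end{equation}

\textbf{The instance.} Side $s$ contains the vertices of $F(G_s)$, with score $0$ and a constraint $y_i+y_{i'}\le1$ for each edge. It also contains a block of $2\kappa$ items of score $1-\eta+s\eta w$, of which at most $\kappa$ may be selected. Add the constraint $y_i+y_{i'}\le1$ for all items $i,i'$ on opposite sides. This is a normalized MKP instance with at most $4\kappa+162n^4\le d$ items. The solutions contained in side $s$ have total weight
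\[
Z(F(G_s))\,W\big(\beta(1-\eta+s\eta w)\big),\qquad W(a)=\sum_{m=0}^\kappa\binom{2\kappa}{m}e^{am}.
\]
The argument of $W$ is $\beta$ if $s=w$, and $\beta-2B/\kappa\ge\beta-1/2$ otherwise.

\textbf{Empty slots.} Let $a\in[\beta-1/2,\beta]$, and let $r=\kappa-m$ be the number of empty slots under the distribution with normalizing constant $W(a)$. The binomial coefficients increase up to $m=\kappa$, so $\PP(r=k)\le e^{-ak}$. Since $a\ge1/2$, we get $\EE r\le4$ and $\EE r^2=O(e^{-\beta})$. Consequently,
\begin{equation}\label{eq:W}
\kappa/2\le(\log W)'(a)\le\kappa,\qquad(\log W)''(a)=O(e^{-\beta}).
\end{equation}

\textbf{Error and leak.} By \eqref{eq:W}, the ratio $W(\beta)/W(\beta-2B/\kappa)$ lies in $[e^B,e^{2B}]$. Consider an $(s,w)$-admissible pair. By \eqref{eq:blow}, the ratio of the weight of side $-s$ to that of side $s$ is at most $2e^{-B}$ if $s=w$. It is at most $2^{-8n}e^{2B}\le2e^{-B}$ if $s\ne w$.

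Let $\nu_{G_s,s,w}$ be the distribution of the label given that it is contained in side $s$. It does not depend on $G_{-s}$. Conditions (i) and (iii) hold with $\tau=2e^{-B}\le\eps_0/N$. Changing $w$ only changes the distribution of the block, and the relative entropy of this change is a Bregman divergence of $\log W$. By \eqref{eq:W}, condition (ii) holds with
\[
\gamma=O\big(e^{-\beta}(B/\kappa)^2\big)=O\big(e^{-\beta}d^{-2}\log^2N^\star\big).
\]
For a small enough absolute constant $c$, we have $N\gamma\eps/p\le\eps_0/8$. Lemma~\ref{lem:hard} and Proposition~\ref{prop:ties} show that the learner fails for infinitely many $d$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:plugin}}\label{app:plugin}

\begin{proof}
Take $\alpha,\alpha'$ from Lemma~\ref{lem:hard} for the weighted pair, with $q$ large, and let $w_0$ be a uniform sign. To draw an instance, pick a uniform sign $s$. Draw $G\sim\alpha$ if $s\ne w_0$, and $G\sim\alpha'$ otherwise. Add to $F(G)$ a set of $6n$ isolated vertices of score $sw/\beta$. Join every vertex of the resulting graph to every vertex of an edgeless set $U$ of size $9nj+5n$. All other scores are $0$.

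The subsets of $U$ have total weight $2^{|U|}$. The independent sets disjoint from $U$ have total weight $Z(F(G))(1+e^{sw})^{6n}$. At $w=w_0$, this is at most $2^{|U|-n}$ for both values of $s$, by \eqref{eq:blow} and the bounds $(1+e^{-1})^2<2$ and $1+e<4$. Each label is thus within total variation $2^{-n}$ of a uniform subset of $U$.

Replace the labels by uniform subsets of $U$, and then replace $\alpha'$ by $\alpha$ one example at a time, as in Appendix~\ref{app:ties}. The sample becomes independent of $w_0$. Hence $\PP(\hat ww_0\le0)\ge1/2-o(1)$ in the original experiment.

On this event, a test instance with $s\ne w_0$ has $s\hat w\ge0$ and $G\in\cA$. The sets disjoint from $U$ then have predicted weight at least $2^{9nj+6n}=2^{|U|+n}$, so $h^2=1-o(1)$. Such test instances have probability $1/2$. For one of the two values of $w_0$, we obtain $\Rdist\ge1/4-o(1)$.
\end{proof}

\end{document}
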